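\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\Sym}{\operatorname{Sym}^2}
\newcommand{\KO}{\widetilde{KO}}
\newcommand{\B}{\mathrm{B}}

\title{Topological obstructions to homogeneous geometries of low-rank tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

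\begin{document}
\maketitle

\begin{abstract}
We ask which manifolds of real fixed-rank tensors are homogeneous when the Lie group, the action, and the metric may be chosen freely.
For mode sizes that are large enough relative to the rank, the manifold of fixed multilinear rank has a transitive Lie group action if and only if one entry of the rank is the product of the others, and the manifold of fixed TT rank has one if and only if no two consecutive entries exceed $1$.
In the same regime, neither these manifolds nor Jacobsson's CP and TT orbits carry a homogeneous Riemannian metric, except in rank $1$.
For matrices, and for CP orbits of order $d \not\equiv 1 \pmod 4$, we list all sizes and ranks where such a metric exists.
\end{abstract}

\section{Introduction}

Optimization and statistics on spheres, Grassmannians, and positive definite matrices benefit from metrics whose isometry group is transitive, since whatever is computed at one point then holds at every point.
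Jacobsson~\cite{Jac25} showed that three families of fixed-rank tensors are orbits of $G = \GL(n_1) \times \dots \times \GL(n_d)$, and gave them complete metrics with cheap geodesics.
They are the \emph{canonical polyadic} (CP) manifold $\Sigma_r$, the Tucker manifold $\Lambda_t$ when $t_1 = t_2 \cdots t_d$, and an open subset $\Pi_s$ of the \emph{tensor train} (TT) manifold $\mathcal{T}_s$.

That construction stops short in two ways:
\begin{enumerate}
\item $G$ is in general not transitive on $\Lambda_t$ or on $\mathcal{T}_s$.
\item Where $G$ is transitive, it does not in general preserve the metric.
\end{enumerate}
Sometimes the choice of group is to blame.
The $3 \times 2 \times 2$ tensors of full multilinear rank form several orbits of $G$, but a single orbit of $\GL(4)$.
We will also see that $\Sigma_2 \subset \R^{2 \times 2 \times 2}$ is diffeomorphic to an abelian Lie group.
It is thus natural to ask when some other group, not necessarily acting linearly, does better.

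In this paper, we show that for large mode sizes no group does:
\begin{enumerate}
\item
Let $t_1 \geq \dots \geq t_d$.
If $t_1 \leq (t_2 - 1) t_3 \cdots t_d$, no Lie group is transitive on $\Lambda_t$, whatever the $n_i$.
If the $n_i$ are large enough, this holds for all $t_1 < t_2 \cdots t_d$.
If each $n_i$ is at least the adjacent TT ranks, some Lie group is transitive on $\mathcal{T}_s$ exactly when no two consecutive TT ranks exceed $1$.
\item
Outside rank $1$, $\Sigma_r$ has no homogeneous Riemannian metric once some $n_i \geq r + 2$.
Neither do $\Lambda_t$, $\Pi_s$, and $\mathcal{T}_s$ once the $n_i$ exceed the maximal multilinear rank by an explicit logarithmic margin.
\end{enumerate}

For small mode sizes there are exceptions.
The $m \times n$ matrices of rank $r$, with $1 < r < m \leq n$, have a homogeneous metric exactly when $(r, m)$ is $(3,4)$ or $(7,8)$.
Among third-order CP manifolds with $r \geq 2$, only $\Sigma_2 \subset \R^{2 \times 2 \times 2}$ and $\Sigma_3 \subset \R^{3 \times 3 \times 3}$ have one.
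For every $r$, however, $\Sigma_r \subset (\R^r)^{\otimes d}$ has one when $d - 1$ is divisible by a high enough power of $2$.
We do not find all exceptions for CP tensors of order $d \equiv 1 \pmod 4$, nor for Tucker and TT tensors with small mode sizes.

\subsection*{Related work}

The negative results that we know of all concern a prescribed linear action.
The standard quotient descriptions are known to be non-reductive, outside the square full-rank case, for matrices~\cite{VAV13,MV16} and for tensors~\cite{Jac25}.
Venturelli~\cite{Ven19} studies when $G$ has an open orbit in a tensor space, and Gesmundo, Han, and Lovitz~\cite{GHL24} study the linear maps that preserve varieties of low-rank tensors.

Comon, Lim, Qi, and Ye~\cite{CLQY20} determine path components and a range of homotopy groups of sets of fixed-rank tensors.
Our obstructions use the cohomology ring and the tangent bundle as well.

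The topological tools are classical and are cited where they are used.
The condition on sphere bundles in Lemma~\ref{lem:J} is a stable form of the one that Kassel, Morita, and Tholozan~\cite{KMT26} obtain for a different problem, the existence of compact quotients of a given reductive homogeneous space.
Appendix~\ref{app:gap} follows the rational homotopy approach to transitive actions of Onishchik~\cite{Oni94}, see also Kramer~\cite{Kra02}, and uses the principle of Hsiang and Hsiang~\cite{HH67} that large subgroups of classical groups contain a standard block.

\subsection*{Structure of the paper}

Theorems~\ref{thm:matrix}, \ref{thm:cp}, \ref{thm:tucker}, \ref{thm:tuckerR}, \ref{thm:tt}, and \ref{thm:ttR} contain the results above.
Section~\ref{sec:prelim} sets up one obstruction to transitive actions and one to homogeneous metrics.
Section~\ref{sec:matrix} treats matrices, where the method is easiest to see, and Sections~\ref{sec:cp} to~\ref{sec:tt} treat the three tensor formats.
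Two homotopy-theoretic lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Tensors are real, of order $d \geq 3$ and size $n_1 \times \dots \times n_d$.
We write $\R_*^{n \times k}$ for the $n \times k$ matrices of rank $k$, $\pi_i^\Q$ for $\pi_i \otimes \Q$, and $X_{h\Gamma}$ for the homotopy quotient of $X$ by a group $\Gamma$.

\subsection{Homogeneous spaces}

\begin{definition}
A manifold is \emph{smooth homogeneous} if some finite-dimensional Lie group acts smoothly and transitively on it.
It is \emph{Riemannian homogeneous} if it has some Riemannian metric whose isometry group is transitive.
\end{definition}

The second property implies the first, and both pass to connected components.
The next lemma is classical, compare Montgomery~\cite{Mon50}.

\begin{lemma}\label{lem:structure}
Let $M$ be a connected manifold.
\begin{enumerate}
\item[(a)] If $M$ is smooth homogeneous, then its universal cover is homotopy equivalent to $K/L$, with $K$ a compact simply connected Lie group and $L$ a closed connected subgroup.
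\item[(b)] If $M$ is Riemannian homogeneous, then it is diffeomorphic to $\R^k \times N$ for a closed manifold $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cartan--Malcev--Iwasawa theorem, any compact subgroup $L$ of a connected Lie group $A$ lies in a compact subgroup $K$ such that $A \cong \R^k \times K$ as right $K$-manifolds.
For (a), write the universal cover as $A/A'$ with $A$ simply connected and $A'$ connected, and take $L$ maximal compact in $A'$.
Then $K/L \to A/A'$ is a homotopy equivalence by the five lemma.
For (b), take $A$ to be the identity component of the isometry group.
Its stabilizer $L$ is compact, so $M = A/L \cong \R^k \times K/L$.
\end{proof}

Call a connected space a \emph{duality space} if its cohomology ring with $\F_2$ coefficients is finite-dimensional and satisfies Poincar\'e duality.
Equivalently, the ring is finite-dimensional with one-dimensional socle.
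In particular, its top nonzero degree is one-dimensional.

\begin{lemma}\label{lem:PD}
Let $W \times W' \to M$ be a principal bundle for a product of general linear groups, with $W$ simply connected.
If $M$ is smooth homogeneous, then $W$ is a duality space.
\end{lemma}

\begin{proof}
Pull the bundle back to the universal cover of a component of $M$.
Restricting to $K/L$ and reducing the structure group to orthogonal groups shows that the total space is homotopy equivalent to a closed manifold.
Each of its components covers a component of $W \times W'$, so has the form $W \times W''$.
The claim follows from the K\"unneth formula, since the socle of a tensor product is the tensor product of the socles.
\end{proof}

\begin{proposition}[Chang and Skjelbred~\cite{CS72}, Bredon~\cite{Bre73}]\label{prop:smith}
If $(\Z/2)^k$ acts smoothly on a manifold that is a duality space, then every component of the fixed point set is a duality space.
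\end{proposition}

\subsection{Vector bundles}

See Husemoller~\cite{Hus94} for background.
An integer denotes the trivial bundle of that rank, and $\sim$ denotes equality of virtual bundles up to trivial summands.
Over a complex of dimension $\ell$, a bundle of rank $k$ embeds in $\R^{k + \ell}$, and a stably trivial bundle of rank $k > \ell$ is trivial.
For a real line bundle $\lambda$, the square $\lambda \otimes \lambda$ is trivial.
Expanding the symmetric square of a sum therefore gives
\begin{align}
\Sym(m \lambda + m') &\sim m m' \lambda, \label{eq:sym1}\\
\Sym \gamma &\sim -(r + 1) \lambda \quad \text{if } \gamma \oplus \lambda \text{ is trivial of rank } r + 1. \label{eq:sym2}
\end{align}

A virtual bundle $\xi - \xi'$ is \emph{$J$-trivial} if the sphere bundles of $\xi$ and $\xi'$ are stably fiber homotopy equivalent.
This is preserved by pullback, and implies that the total Stiefel--Whitney class $w$ is $1$.

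Let $\phi(\ell)$ count the integers in $\{1, \dots, \ell\}$ that are $0$, $1$, $2$, or $4$ modulo $8$.
Then $2^{\phi(\ell)} \geq \ell + 1$ for $\ell \geq 1$, with equality only for $\ell = 1, 3, 7$.
Also $\phi(\ell) \geq (\ell - 1)/2$, so
\begin{equation}\label{eq:log}
2^{\phi(\ell)} > \tau^2 / 2 \quad \text{when } \ell \geq 4 \log_2 \tau.
\end{equation}

\begin{proposition}[Adams~\cite{Ada62,Ada65}]\label{prop:adams}
\leavevmode
\begin{enumerate}
\item[(a)] For the tautological line bundle $\lambda$ on $\RP^\ell$, the bundle $m \lambda$ is $J$-trivial iff it is stably trivial iff $2^{\phi(\ell)}$ divides $m$.
\item[(b)] On a finite connected complex $Y$, a $J$-trivial element of $\KO(Y)$ lies in the subgroup $\sum_k k^e (\psi^k - 1) \KO(Y)$ for every $e \geq 0$, where $\psi^k$ are the Adams operations.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:J}
Let $\iota \colon B \to M$ be a homotopy equivalence from a closed manifold.
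If $M$ is Riemannian homogeneous, then $V = \iota^* TM - TB$ is $J$-trivial.
In particular, this holds when $M$ is the total space of a vector bundle $V \to B$.
\end{lemma}

\begin{proof}
We may assume that $M$ is connected.
Lemma~\ref{lem:structure}(b) gives a homotopy equivalence $f \colon B \to N$ of closed manifolds with $\iota^* TM \sim f^* TN$.
For any homotopy equivalence of closed manifolds, $f^* TN - TB$ is $J$-trivial by Atiyah's theorem~\cite{Ati61}.
\end{proof}

Conversely, if a compact Lie group is transitive on $B$ and $V \to B$ is a trivial vector bundle, then the total space $B \times \R^k$ is Riemannian homogeneous.
All our positive results on metrics arise in this way.

\subsection{Multilinear algebra}

We always assume that the ranks are such that the following sets are nonempty.

\paragraph{CP tensors.}
For $r \leq \min n_i$, the manifold $\Sigma_r$ consists of the tensors $\sum_{j=1}^r u_1^j \otimes \dots \otimes u_d^j$ whose factor matrices $U_i = [u_i^1 \cdots u_i^r]$ have rank $r$.
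It is the quotient of $\prod_i \R_*^{n_i \times r}$ by permutations of the terms and rescalings that preserve each term~\cite[Lemma 8 and Theorem 9]{Jac25}.

\paragraph{Tucker tensors.}
The manifold $\Lambda_t$ consists of the tensors whose $i$th unfolding has rank $t_i$ for all $i$.
Let $W_t \subset \R^{t_1 \times \dots \times t_d}$ be the set of cores with this property.
The Tucker decomposition is a principal $\prod_i \GL(t_i)$-bundle~\cite{UV13}
\begin{equation}\label{eq:tucker}
W_t \times \prod_i \R_*^{n_i \times t_i} \to \Lambda_t.
\end{equation}

\paragraph{Tensor trains.}
The manifold $\mathcal{T}_s$ consists of the tensors of TT rank $(s_1, \dots, s_{d-1})$.
Put $s_0 = s_d = 1$, and let $W_i \subset \R^{s_{i-1} \times n_i \times s_i}$ be the set of cores whose first and third unfoldings have ranks $s_{i-1}$ and $s_i$.
The TT decomposition is a principal $\prod_{i=1}^{d-1} \GL(s_i)$-bundle~\cite{HRS12,UV13}
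\begin{equation}\label{eq:tt}
W_1 \times \dots \times W_d \to \mathcal{T}_s.
\end{equation}
When $n_i \geq s_{i-1} s_i$ for all $i$, the cores whose second unfoldings lie in $\R_*^{n_i \times s_{i-1} s_i}$ map onto an open $G$-orbit $\Pi_s$~\cite[Theorem 21]{Jac25}.

\section{The matrix manifold}\label{sec:matrix}

\begin{theorem}\label{thm:matrix}
Let $1 \leq r \leq m \leq n$.
The manifold of real $m \times n$ matrices of rank $r$ is Riemannian homogeneous if and only if
\[
r = 1, \qquad r = m, \qquad \text{or} \qquad (r, m) \in \{(3,4), (7,8)\}.
\]
The same holds for the positive semidefinite $m \times m$ matrices of rank $r$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the tautological bundle on the Grassmannian of $r$-planes in $\R^m$.
The matrix logarithm on the column space identifies the semidefinite manifold with the total space of $\Sym \gamma$.
By polar decomposition, the rectangular manifold is the total space of the pullback of $\Sym \gamma$ to the manifold of rank $r$ partial isometries.
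The latter is an orbit of $\Or(m) \times \Or(n)$, and its projection to the Grassmannian has a section, given by padding orthogonal projectors with zeros.
So in both cases it is necessary that $\Sym \gamma$ is $J$-trivial, and sufficient that it is trivial.

It is trivial for $r = 1$ and $r = m$.
For $m = r + 1 \in \{4, 8\}$, the bundle $\gamma \otimes \gamma^\perp = T\RP^r$ is trivialized by quaternion or octonion multiplication, so $\Sym \gamma \cong \Sym(\gamma \otimes \gamma^\perp)$ is trivial.

Now let $1 < r < m$ and let $\Sym \gamma$ be $J$-trivial.
On the $\RP^r$ of hyperplanes in $\R^{r+1} \subset \R^m$, equation \eqref{eq:sym2} and Proposition~\ref{prop:adams} give $2^{\phi(r)} \mid r + 1$.
Hence $r \in \{3, 7\}$.
If $m \geq r + 2$, there is also an $\RP^2$ on which $\gamma = \lambda + (r - 1)$.
Then \eqref{eq:sym1} gives $4 \mid r - 1$, a contradiction.
\end{proof}

\section{The CP manifold}\label{sec:cp}

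\subsection{Smooth manifold}

Let $\Delta$ be the finite group of tuples $(D_1 Q, \dots, D_d Q)$, where $Q$ is an $r \times r$ permutation matrix and the $D_i$ are diagonal sign matrices with $D_1 \cdots D_d = 1$.
It acts freely on tuples $(O_1, \dots, O_d)$ of $n_i \times r$ matrices with orthonormal columns.
The quotient $B$ is a closed manifold on which $\prod_i \Or(n_i)$ is transitive.

Representations of $\Delta$ define vector bundles on $B$.
Let $\rho$ be defined by $Q$.
Let $\gamma_i$ be defined by $D_i Q$, so that its fiber is the column space of $O_i$.
Let $\omega_i$ be defined by conjugation with $D_i Q$ on symmetric matrices with zero diagonal.
Then $\Sym \gamma_i = \rho \oplus \omega_i$.

\begin{lemma}\label{lem:cpbundle}
$\Sigma_r$ is diffeomorphic to the total space of
\begin{equation}\label{eq:cpV}
V = \rho \oplus \omega_1 \oplus \dots \oplus \omega_d \sim \sum_{i=1}^d \Sym \gamma_i - (d - 1) \rho.
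\end{equation}
\end{lemma}

\begin{proof}
Write a tensor as $\sum_j e^{x_j} u_1^j \otimes \dots \otimes u_d^j$ with unit vectors $u_i^j$.
This expression is unique up to $\Delta$, and $x \in \R^r$ transforms by $Q$.
Next write $U_i = O_i C_i^{1/2}$, where $C_i$ is positive definite with unit diagonal.
On the bounded convex set of such $C_i$, the function $\log \det$ has negative definite Hessian and tends to $-\infty$ at the boundary.
Its gradient is thus a diffeomorphism onto the symmetric matrices with zero diagonal, and it commutes with conjugation by $D_i Q$.
\end{proof}

In particular $\Sigma_1 \cong B \times \R$ is Riemannian homogeneous.

\subsection{Riemannian homogeneous manifold}

Let $2^v$ be the largest power of $2$ that divides $d - 1$.

\begin{lemma}\label{lem:cpno}
Let $r \geq 2$ and let $\Sigma_r$ be Riemannian homogeneous. Then
\begin{enumerate}
\item[(i)] $d$ is odd,
\item[(ii)] if some $n_i > r$, then $4 \mid r + d$,
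\item[(iii)] all $n_i \leq r + 1$,
\item[(iv)] $r \leq 6 \cdot 2^v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:J}, $V$ pulls back to a $J$-trivial bundle under every map $Y \to B$.
To specify such a map, we give a homomorphism $\pi_1(Y) \to \Delta$ and embed the resulting bundles $\gamma_i$ in $\R^{n_i}$.
A trivial $\gamma_i$ always embeds, and contributes nothing to the right-hand side of \eqref{eq:cpV}.
Below, $\lambda$ is the tautological bundle of the projective space involved, and diagonal entries that are not mentioned are $1$.

(i)
On $Y = \RP^1$, send the generator to the element with $Q = (1\,2)$, $D_i = \operatorname{diag}(-1, 1, \dots)$ for $i \geq 2$, and $D_1 = D_2^{d-1}$.
The $\gamma_i$ with $i \geq 2$ are orientable, hence trivial.
If $d$ is even, so is $\gamma_1$, and $V \sim -(d-1) \lambda$ has $w_1 \neq 0$.

(ii)
Say $n_1 > r$.
Since $d$ is odd, the same loop has $\gamma_1 = \lambda + (r - 1)$ and $V \sim (r - d) \lambda$.
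So $r$ is odd, and $r \geq 3$.

Let $\alpha$ and $\beta$ be the M\"obius bundles of the two factors of $S^1 \times S^1$, and write $\alpha\beta$ for their tensor product.
The bundle $\eta = \alpha + \beta + \alpha\beta$ has $w_1 = 0$ and $w_2 \neq 0$.
We define a homomorphism on $Y = \RP^2 \mathbin{\#} (S^1 \times S^1)$ by pinching $Y$ to the wedge of its summands.
On $\RP^2$, use the involution with $Q = (1\,2)$, $D_1 = 1$, and $D_i = \operatorname{diag}(1, 1, -1, \dots)$ for $i \geq 2$.
On the torus, use $Q = 1$, and let the first three entries of $D_i$ be a cyclic shift of the characters $(\alpha, \beta, \alpha\beta)$.
Take the three different shifts for $i = 1, 2, 3$ and one common shift for the remaining $d - 3$ modes, so that $D_1 \cdots D_d = 1$.

Each of $\gamma_1 \oplus \lambda, \gamma_2, \dots, \gamma_d$ has $w_1 = 0$, and has $w_2 \neq 0$ on both summands of the wedge.
So $w_2 = 0$ on $Y$.
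Having rank at least $3$, these bundles are trivial on $Y$.
Thus $\gamma_1$ embeds in $\R^{r+1}$, and \eqref{eq:sym2} gives $V \sim -(r + d) \lambda$.
Since $w_1(\lambda)^2 \neq 0$, we have $w(V) = 1$ only if $4 \mid r + d$.

(iii)
Say $n_1 \geq r + 2$, so that $r$ is odd by (ii).
On $Y = S^1 \times S^1$, use $Q = 1$ and
\[
D_1 = \operatorname{diag}(\alpha, \alpha\beta, \beta, \dots), \quad
D_2 = \operatorname{diag}(\alpha, \alpha, 1, \dots), \quad
D_3 = \operatorname{diag}(1, \beta, \beta, \dots).
\]
The $\gamma_i$ with $i \geq 2$ are trivial, and $\gamma_1 = \eta + (r - 3)$ embeds since $\dim Y = 2$.
Then $V \sim \Sym \gamma_1 \sim (r - 2) \eta$ has $w_2 \neq 0$.

(iv)
Put $a = 2^{v+2}$ and suppose that $r \geq 6 \cdot 2^v + 1 = 4 + 3(a/2 - 1)$.
Choose three disjoint blocks of $a/2 - 1$ indices in $\{5, \dots, r\}$.
Let $Q = (1\,2)(3\,4)$.
Let $D_1$ be $-1$ on the second and third blocks, $D_2$ on the first and third, and $D_3 = \dots = D_d$ on the first and second.
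This is an involution in $\Delta$, and each $D_i Q$ has exactly $a$ eigenvalues $-1$.
Use it on $Y = \RP^\ell$, where $2^{\phi(\ell)} = a$.
Each $\gamma_i \sim a \lambda$ is stably trivial of rank $r > \ell$, hence trivial.
But $V \sim -2(d-1) \lambda$ is not $J$-trivial, since $a \nmid 2(d-1)$.
\end{proof}

The next lemma needs a finer argument, which we give in Appendix~\ref{app:Q8}.

\begin{lemma}\label{lem:Q8}
If $d \equiv 3 \pmod 4$ and $r \geq 4$, then $V$ is not $J$-trivial.
\end{lemma}

\begin{lemma}\label{lem:cpyes}
$V$ is trivial in each of the following cases:
\begin{enumerate}
\item[(i)] all $n_i = r$, and $2^{\phi(r-1)} \mid d - 1$,
\item[(ii)] $r \in \{3, 7\}$, all $n_i \leq r + 1$, and $r + 1 \mid d - 1$,
\item[(iii)] all $n_i = r = 3$, and $d$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)
Let $F$ be the quotient of $\Or(r)^d$ by the group defined like $\Delta$, but without the condition $D_1 \cdots D_d = 1$.
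It parametrizes $r$ orthogonal lines in each of $d$ copies of $\R^r$, up to a common permutation.
The bundles $\rho$, $\gamma_i$, $\omega_i$, and $V$ are defined on $F$, and it is enough to trivialize $V$ there.
The $\gamma_i$ are trivial.
By the Hurwitz--Radon theorem, there is a linear map $u \mapsto A_u$ from $\R^r$ to the $(d-1) \times (d-1)$ matrices with $A_u$ invertible for $u \neq 0$.
If $u^j$ are the columns of $O_1$, then
\[
e_j \otimes z \mapsto u^j \otimes A_{u^j} z
\]
is unaffected by the signs of the $u^j$ and is compatible with permutations.
It is therefore an isomorphism $\rho \otimes \R^{d-1} \to \gamma_1 \otimes \R^{d-1}$.
By \eqref{eq:cpV}, $V$ is stably trivial.
Its rank is $r + \dim F$, so it is trivial.

(ii)
Here $r + 1 = 2^{\phi(r-1)}$, so $V$ is trivial on $F$.
When $n_i = r + 1$, the bundle $\gamma_i \otimes \gamma_i^\perp$ is trivial, as in Theorem~\ref{thm:matrix}.
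Tensoring the lines spanned by the columns of $O_i$ with $\gamma_i^\perp$ thus gives $r$ orthogonal lines in $\R^r$.
This defines a map $B \to F$.
Since tensoring all lines with one line bundle does not change $\omega_i$, the map pulls $V$ back to $V$.

(iii)
The $\gamma_i$ are trivial and $\prod_i \det(D_i Q) = \det Q$, so $\rho$ is orientable on $B$.
Via $O_1$, it is pulled back from the $3$-manifold of unordered triples of orthogonal lines in $\R^3$, and hence from the double cover of that manifold on which $\rho$ is oriented.
There $2\rho$ has $w_1 = w_2 = 0$, so it is trivial.
We conclude as in (i).
\end{proof}

Together with Lemma~\ref{lem:J}, Lemmas~\ref{lem:cpbundle} to~\ref{lem:cpyes} prove the following.

\begin{theorem}\label{thm:cp}
Let $2 \leq r \leq \min n_i$.
\begin{enumerate}
\item[(a)] If $d$ is even, or some $n_i \geq r + 2$, or $r > 6 \cdot 2^v$, then $\Sigma_r$ is not Riemannian homogeneous.
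\item[(b)] If $d \equiv 3 \pmod 4$, it is Riemannian homogeneous if and only if $n_1 = \dots = n_d = r \leq 3$.
\item[(c)] If $d \equiv 1 \pmod 4$ and $r \leq 4$, it is Riemannian homogeneous if and only if all $n_i = r$, or $r = 3$ and all $n_i \leq 4$.
\item[(d)] If all $n_i = r$ and $2^{\phi(r-1)} \mid d - 1$, it is Riemannian homogeneous.
\end{enumerate}
\end{theorem}

For example, when $d = 3$ and all $n_i = r = 2$, the manifold $B$ is a quotient of $\SO(2)^3$ by a finite subgroup, and $\Sigma_2 \cong (S^1)^3 \times \R^5$.

\begin{remark}
The cases that we leave open all have $d \equiv 1 \pmod 4$, $5 \leq r \leq 6 \cdot 2^v$, and $n_i \leq r + 1$.
There are finitely many for each $d$.
\end{remark}

\section{The Tucker manifold}\label{sec:tucker}

\subsection{Smooth homogeneous manifold}

We first show that most sets of cores fail Poincar\'e duality.
The lemma is stated so that it also covers TT cores.

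\begin{lemma}\label{lem:core}
Let $t_3 \geq 2$ and $t_2 \leq t_1 \leq (t_2 - 1) t_3 \cdots t_d$.
Let $I$ be a set of modes containing $1$ and $2$, with $t_i \leq t_2$ for $i \in I \setminus \{1\}$.
Let $W \subset \R^{t_1 \times \dots \times t_d}$ consist of the tensors whose $i$th unfolding has rank $t_i$ for all $i \in I$.
Then $W$ is simply connected, and is not a duality space.
\end{lemma}

\begin{proof}
For $i \in I$, the $i$th unfolding drops rank in codimension
\[
\prod_{j \neq i} t_j - t_i + 1 \geq t_2 \cdots t_d - t_1 + 1 \geq t_3 \cdots t_d + 1 \geq 3.
\]
So $W$ is simply connected.
We now construct a group of sign changes whose fixed point set has a punctured torus as a component, up to homotopy.

Call a multi-index $c = (c_2, \dots, c_d)$ a \emph{cell}.
For $1 \leq j \leq t_2$, define the cell $c^{(j)}$ by $c^{(j)}_i = \min(j, t_i)$, except that $c^{(2)}_2 = 1$.
These are $t_2$ distinct cells with $c_2 \neq 2$.
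By the hypothesis on $t_1$, they extend to a set $\mathcal{C}$ of $t_1$ cells with $c_2 \neq 2$.
We use $\mathcal{C}$ as the index set of the first mode.
Call $c \in \mathcal{C}$ \emph{double} if $c_2 = 1$ and $c_3 \leq 2$, and \emph{single} otherwise.
A double cell has the partner $c' = (2, 3 - c_3, c_4, \dots, c_d)$.
The number $k$ of double cells is at least $2$, because of $c^{(1)}$ and $c^{(2)}$.

Consider the sign vectors $\epsilon_i \in \{\pm 1\}^{t_i}$ that satisfy
\[
\epsilon_2(1) \epsilon_2(2) \epsilon_3(1) \epsilon_3(2) = 1, \qquad
\epsilon_1(c) = \prod_{i \geq 2} \epsilon_i(c_i) \quad \text{for } c \in \mathcal{C}.
\]
They form a group that acts diagonally on $W$.
It multiplies the entry at $(c, e)$ by $\prod_{i \geq 2} \epsilon_i(c_i) \epsilon_i(e_i)$, and this character is trivial exactly when $e = c$, or $c$ is double and $e = c'$.
A fixed tensor thus has entries $x_c$ at $(c, c)$, entries $y_c$ at $(c, c')$ for double $c$, and zeros elsewhere.
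Any two of these positions differ in at least two modes.
So the rows of each unfolding have disjoint supports, and an unfolding has full rank iff none of the slices in that mode is zero.

In the first mode, this says that $x_c \neq 0$ for single $c$ and $(x_c, y_c) \neq 0$ for double $c$.
In polar coordinates, we get the set $(\R \setminus 0)^{t_1 - k} \times \R_{>0}^k \times (S^1)^k$.

Now take slice $j$ in a mode $i \in I \setminus \{1\}$.
If $i \geq 4$ or $j \geq 3$, the slice contains all the above entries with first index $c^{(j)}$, so it is nonzero.
Otherwise it contains exactly one of $x_c$ and $y_c$ for every double $c$.
If it also contains $x_c$ for a single $c$, it is again nonzero.
If not, it vanishes exactly over $2^k$ points of $(S^1)^k$.
The last case occurs for $i = j = 2$.

Every component of the fixed point set is therefore homotopy equivalent to $(S^1)^k$ minus $z \geq 4$ points.
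Its top nonzero cohomology is in degree $k - 1$ and has dimension $k + z - 1 > 1$.
Proposition~\ref{prop:smith} finishes the proof.
\end{proof}

For the rest of this section, let $t_1 \geq \dots \geq t_d$, $p = t_2 \cdots t_d$, and $q = t_3 \cdots t_d$.
Lemma~\ref{lem:core} covers $t_1 \leq p - q$, and this bound is sharp.
Indeed, a core that drops rank in a mode $i \geq 2$ has first unfolding of rank at most $p - p/t_i \leq p - q$.
So
\begin{equation}\label{eq:window}
W_t \cong \R_*^{p \times t_1} \quad \text{when } p - q < t_1 \leq p.
\end{equation}
In this range we need a different obstruction, which is proved in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
For all $C$ and $j$ there is a $D$ with the following property.
Let $M$ be a simply connected smooth homogeneous manifold with $\dim \pi^\Q_{\mathrm{odd}}(M) \leq C$, and let $M \to Z$ be a $D$-connected map.
Let $Z'$ be a simply connected complex whose rational cohomology ring has no nonzero nilpotents.
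Then every map $Z' \to Z$ vanishes on $\pi_i^\Q$ for odd $i \leq j$.
\end{lemma}

\begin{lemma}\label{lem:window}
Let $p - q < t_1 < p$.
If all $n_i$ are large enough, then $\Lambda_t$ is not smooth homogeneous.
\end{lemma}

\begin{proof}
The hypothesis gives $t_2, q \geq 2$ and $t_1 \geq 3$.
Let $X$ be the Grassmannian of oriented $t_1$-planes in $\R^p = \bigotimes_{i \geq 2} \R^{t_i}$.
Let $\Gamma = \prod_{i \geq 2} \SO(t_i)$ and $Z = X_{h\Gamma}$, which is simply connected.

Dividing by only the identity component of the group in \eqref{eq:tucker} gives a finite cover $M$ of $\Lambda_t$.
By \eqref{eq:window}, there is a map $M \to Z$ with homotopy fiber $\prod_i \R_*^{n_i \times t_i}$.
It is $\min(n_i - t_i)$-connected, so $M$ is the universal cover of $\Lambda_t$ for large $n_i$.
Up to homotopy the fiber is an iterated bundle of $\sum t_i$ spheres, so $\dim \pi_*^\Q(M)$ is bounded in terms of $t$.
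By Lemma~\ref{lem:gap}, it suffices to find a map $Z' \to Z$ that is nonzero on an odd rational homotopy group, with $Z'$ as in that lemma.

We take $Z' = X'_{h\T}$ for a torus $\T \subset \Gamma$ and an invariant submanifold $X' \subset X$.
If $X'$ is closed, has no odd cohomology, and has finitely many fixed points, then $H^*(Z'; \Q)$ embeds in a product of polynomial rings by the localization theorem~\cite{AP93}, so it has no nonzero nilpotents.
The weights of a maximal torus of $\Gamma$ on $\mathbb{C}^p$ are sums of one weight from each factor, where a factor has weights $\pm x_1, \pm x_2, \dots$, together with $0$ if $t_i$ is odd.
They are distinct, and two different nonzero weights are proportional only if they are opposite.

First, assume $t_1 = p - 1$.
Then $X$ is the unit sphere of $\R^p$.
Take $X' = X$ and $\T$ maximal.
If $p$ is odd, $X$ is an even sphere with two fixed points.
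If $p$ is even, the Gysin sequence gives $H^*(Z'; \Q) = H^*(\B\T; \Q)/(e)$, where $e$ is a product of pairwise non-proportional linear forms.
In both cases there are no nonzero nilpotents.
The orbit of a rank $1$ tensor under each $\SO(t_i)$ lies in a proper subsphere, so the orbit map $\Gamma \to X$ vanishes on homotopy groups.
Hence $X \to Z' \to Z$ is injective on homotopy groups, and the sphere $X$ has a nonzero odd rational homotopy group.

Second, assume $t_1 \leq p - 2$.
We claim that some torus $\T$ has an invariant subspace $U \subset \R^p$ of dimension $t_1 + 2$ with distinct weights.
A maximal torus works unless $p$ is even and $t_1$ is odd.
In that case, take a weight $\alpha$ that is nonzero in every factor with $t_i \geq 2$, and let $\T$ be the identity component of its kernel.
Two weights $\beta \neq \beta'$ agree on $\T$ only if $\beta - \beta' = c \alpha$.
A factor with even $t_i$ forces $c = \pm 2$, and then $\beta = -\beta' = \pm \alpha$.
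So we can take $U$ to be a line in the plane of $\pm\alpha$ plus $(t_1 + 1)/2$ other weight planes.

Let $X'$ consist of the oriented $t_1$-planes in $U$.
It is a complex quadric, so it is simply connected and has no odd cohomology.
It has finitely many fixed points since the weights of $U$ are distinct.
Let $i \in \{2 t_1 - 1, 2 t_1 + 1\}$ be congruent to $3$ modulo $4$.
Then $\pi_i^\Q(\SO(t_1 + 2)) \to \pi_i^\Q(\SO(p))$ is nonzero.
Now $Z$ is a homotopy quotient of $\SO(p)$ by $\Gamma \times \SO(t_1) \times \SO(p - t_1)$.
Every factor of this group is an $\SO(m)$ with $m \leq t_1$, whose rational homotopy vanishes above degree $2 t_1 - 3$.
So $\pi_i^\Q(\SO(p)) \to \pi_i^\Q(Z)$ is injective.
Since $\SO(t_1 + 2) \to Z$ factors through $Z'$, the map $Z' \to Z$ is nonzero on $\pi_i^\Q$.
\end{proof}

\begin{theorem}\label{thm:tucker}
Let $t_1 \geq \dots \geq t_d$.
\begin{enumerate}
\item[(a)] If $t_1 \leq (t_2 - 1) t_3 \cdots t_d$, then $\Lambda_t$ is not smooth homogeneous.
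If $t_1$ is larger and $n_i = t_i$ for all $i \geq 2$, then it is.
\item[(b)] There is an $n_0(t)$ such that, when all $n_i \geq n_0(t)$, the manifold $\Lambda_t$ is smooth homogeneous if and only if $t_1 = t_2 \cdots t_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality in (a) forces $t_3 \geq 2$, so Lemmas~\ref{lem:PD} and~\ref{lem:core} apply to \eqref{eq:tucker}.
In the second case of (a), $\Lambda_t$ is the set of all $n_1 \times p$ matrices of rank $t_1$, by \eqref{eq:window}.
Part (b) follows from (a), Lemma~\ref{lem:window}, and the transitivity of $G$ when $t_1 = p$~\cite[Theorem 15]{Jac25}.
\end{proof}

\subsection{Riemannian homogeneous manifold}

\begin{theorem}\label{thm:tuckerR}
Let $t_1 \geq \dots \geq t_d$ and $t_1 \geq 2$.
If $n_i \geq t_i + 4 \log_2 t_1$ for $i = 1, 2$, then $\Lambda_t$ is not Riemannian homogeneous.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:tucker}(a), we may assume \eqref{eq:window}.
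A point of $\Lambda_t$ then amounts to $t_i$-planes $\gamma_i \subset \R^{n_i}$ for $i \geq 2$, a $t_1$-plane $\xi \subset \gamma_2 \otimes \dots \otimes \gamma_d$, and an injective linear map $\xi \to \R^{n_1}$.
By polar decomposition, $\Lambda_t$ is the total space of $\Sym \xi$ over the closed manifold where this map is isometric.

Let $\ell = \lceil 4 \log_2 t_1 \rceil$.
On $\RP^\ell$, take $\gamma_2 = \lambda + (t_2 - 1)$ and the other $\gamma_i$ trivial.
Their tensor product is $q \lambda + (p - q)$, and it contains $\xi = m \lambda + m'$ with $m' = p - q \geq 1$ and $m = t_1 - m' \geq 1$.
The required embeddings exist by the assumption on $n_1$ and $n_2$.
We have $\Sym \xi \sim m m' \lambda$ with $0 < m m' \leq t_1^2 / 4$.
By \eqref{eq:log} and Proposition~\ref{prop:adams}, this is not $J$-trivial, so Lemma~\ref{lem:J} applies.
\end{proof}

\begin{remark}
If $n_1 = t_1 = p$, then $\xi$ is trivial and $\prod_i \Or(n_i)$ is transitive on the base, so $\Lambda_t$ is Riemannian homogeneous for all $n_2, \dots, n_d$.
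It is reductive as a quotient of $G$ only when all $n_i = t_i$~\cite[Section 4.4]{Jac25}.
On the other hand, $\Sigma_4 \subset \R^{4 \times 4 \times 4}$ is reductive~\cite[Proposition 10]{Jac25} but not Riemannian homogeneous.
So neither property implies the other.
\end{remark}

\section{The tensor train manifold}\label{sec:tt}

\subsection{Smooth homogeneous manifold}

\begin{theorem}\label{thm:tt}
If
\begin{equation}\label{eq:ttcond}
\max(s_{i-1}, s_i) \leq (\min(s_{i-1}, s_i) - 1)\, n_i
\end{equation}
for some $i$, then $\mathcal{T}_s$ is not smooth homogeneous.
If $n_i \geq \max(s_{i-1}, s_i)$ for all $i$, then $\mathcal{T}_s$ is smooth homogeneous if and only if no two consecutive $s_i$ exceed $1$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:ttcond} forces $n_i \geq 2$.
So Lemma~\ref{lem:core} applies to $W_i$, with $t_1 \geq t_2$ the two ranks, $t_3 = n_i$, and $I = \{1, 2\}$.
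The first claim follows from Lemma~\ref{lem:PD} and \eqref{eq:tt}.

Under the assumption of the second claim, \eqref{eq:ttcond} holds whenever $s_{i-1}, s_i \geq 2$.
If there is no such $i$, then $W_i = \R_*^{n_i \times s_{i-1} s_i}$ for all $i$, and $\mathcal{T}_s$ equals the orbit $\Pi_s$.
\end{proof}

\subsection{Riemannian homogeneous manifold}

\begin{theorem}\label{thm:ttR}
Let $\tau = \max_i s_{i-1} s_i \geq 2$.
If $n_i \geq s_{i-1} s_i + 4 \log_2 \tau$ for all $i$, then neither $\Pi_s$ nor $\mathcal{T}_s$ is Riemannian homogeneous.
\end{theorem}

\begin{proof}
By the previous proof, $\mathcal{T}_s$ is either equal to $\Pi_s$ or not smooth homogeneous.
So consider $\Pi_s$.
Let $E = \prod_i \R_*^{n_i \times s_{i-1} s_i}$ and $\Gamma = \prod_{i=1}^{d-1} \Or(s_i)$, and let $B \subset E / \Gamma$ be the closed manifold where all matrices have orthonormal columns.
Let $\beta_i$ be the bundle on $B$ defined by the standard representation of $\Or(s_i)$, with $\beta_0 = \beta_d = 1$.

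By polar decomposition, $E / \Gamma$ is the total space of $\bigoplus_i \Sym(\beta_{i-1} \otimes \beta_i)$ over $B$.
The bundle $E / \Gamma \to \Pi_s$ has contractible fibers $\prod_i \GL(s_i) / \Or(s_i)$, with vertical tangent bundle $\bigoplus_i \Sym \beta_i$.
So $B \to \Pi_s$ is a homotopy equivalence, and in Lemma~\ref{lem:J} we have
\[
V = \sum_{i=1}^{d} \Sym(\beta_{i-1} \otimes \beta_i) - \sum_{i=1}^{d-1} \Sym \beta_i.
\]

Choose $i$ with $s_i \geq 2$, and let $\ell = \lceil 4 \log_2 \tau \rceil$.
On $\RP^\ell$, take $\beta_i = \lambda + (s_i - 1)$ and the other $\beta_j$ trivial.
Each $\beta_{j-1} \otimes \beta_j$ embeds in $\R^{n_j}$, which gives a map $\RP^\ell \to B$.
By \eqref{eq:sym1}, it pulls $V$ back to $m \lambda$, up to trivial summands, where
\[
0 < m = (s_{i-1}^2 + s_{i+1}^2 - 1)(s_i - 1) < 2 \tau^2 \frac{s_i - 1}{s_i^2} \leq \frac{\tau^2}{2}.
\]
By \eqref{eq:log} and Proposition~\ref{prop:adams}, this is not $J$-trivial.
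\end{proof}

\appendix

\section{The quaternion group obstruction}\label{app:Q8}

We prove Lemma~\ref{lem:Q8} by comparing two actions of the quaternion group $Q_8$ that give the same $\gamma_i$ but different $\rho$.

Let $Y$ be obtained from $S^3 / Q_8$ by attaching a $4$-cell along the covering map.
It is the $4$-skeleton of $S^7 / Q_8$, and the Hopf map $S^7 / Q_8 \to S^4$ restricts to the map $\kappa \colon Y \to S^4$ that collapses $S^3 / Q_8$.
Let $R$ be the bundle on $Y$ defined by the regular representation of $Q_8 / \{\pm 1\}$.
This representation is the restriction of $1 \oplus \mathrm{Ad}$ from the unit quaternions.

\begin{lemma}\label{lem:R}
If $m \equiv 2 \pmod 4$, then $mR$ is not $J$-trivial.
\end{lemma}

\begin{proof}
The adjoint bundle of the Hopf fibration $S^7 \to S^4$ has Pontryagin number $\pm 4$.
So the spin characteristic class $p_1 / 2$ of $mR$ is $\pm 2m = 4$ in $H^4(Y; \Z) = \Z / 8$, and $mR$ is not stably trivial.

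The group $H^2(Y; \F_2) = H^2(Q_8; \F_2)$ is spanned by squares of degree $1$ classes.
So we can cancel $w_1$ and $w_2$ of any virtual bundle by adding line bundles.
The result is trivial on the $3$-skeleton, and hence lies in $\kappa^* \KO(S^4)$, which is a quotient of $H^4(Y; \Z)$.
For odd $k$, the operation $\psi^k$ fixes line bundles and acts on this subgroup as $k^2 \equiv 1 \pmod 8$.
Thus $\psi^k = 1$ on $\KO(Y)$ for odd $k$.
Moreover, $\KO(Y)$ is a finite $2$-group by the Atiyah--Hirzebruch spectral sequence.
By Proposition~\ref{prop:adams}(b) with large $e$, its only $J$-trivial element is $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q8}]
Suppose that $V$ is $J$-trivial.
Appending constant terms maps the manifold $B$ of the case $r = n_1 = \dots = n_d = 4$ into the given one, with all $\gamma_i$ trivial.
So $(d-1) \rho$ is $J$-trivial in that case, and we work there.
A component of $B$ is $K / \Gamma$, where $K = \mathrm{Spin}(4)^d$ and $\Gamma$ is the preimage of $\Delta \cap \SO(4)^d$.

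Index the four terms by the field $\F_4$, and identify $Q_8 / \{\pm 1\}$ with its additive group.
Choose nonzero $\theta_1, \dots, \theta_d \in \F_4$ with sum zero, which is possible since $d \geq 3$.
Define two homomorphisms $\F_4 \to \Delta \cap \SO(4)^d$.
The first sends $g$ to the permutation $j \mapsto j + g$, with all $D_i = 1$.
The second sends $g$ to $Q = 1$ and
\[
D_i = \operatorname{diag}\bigl( (-1)^{\operatorname{Tr}(\theta_i g j)} \bigr)_{j \in \F_4}.
\]
In every mode both are the regular representation.
Its centralizer contains a reflection, so the two homomorphisms are conjugate in $\SO(4)^d$.
Since $1 \oplus \mathrm{Ad}$ lifts to $\mathrm{Spin}(4)$, they lift to homomorphisms $Q_8 \to \Gamma$ that are conjugate in $K$.
The induced maps $f_1, f_2 \colon Y \to \B\Gamma$ thus become homotopic in $\B K$.
The bundle $\rho$ is defined on $\B\Gamma$, and $f_1^* \rho = R$ while $f_2^* \rho$ is trivial.

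Consider the fibration $K / \Gamma \to \B\Gamma \to \B K$, and let $P$ be the mapping cone of its first map.
Since $K$ is $2$-connected, the pair $(\B\Gamma, K / \Gamma)$ and the space $P$ are $3$-connected.
In
\[
\pi_4(\B\Gamma, K / \Gamma) \to \pi_4(P) \to \pi_4(\B K),
\]
the first map is onto by the Hurewicz theorem, and the composite is an isomorphism.
So the second map is an isomorphism.
Maps from the $4$-complex $Y$ to a $3$-connected space are classified by $H^4(Y; \pi_4)$.
Hence $f_1$ and $f_2$ are already homotopic in $P$.

The stable spherical fibration of $(d-1) \rho$ on $\B\Gamma$ is trivial on $K / \Gamma$, so it extends to $P$.
Its pullbacks under $f_1$ and $f_2$ therefore agree.
Then $(d-1) R$ is $J$-trivial, contradicting Lemma~\ref{lem:R}.
\end{proof}

\section{Rational homotopy of homogeneous spaces}\label{app:gap}

The rational homotopy of a compact connected Lie group lies in odd degrees and has total dimension equal to the rank.
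For a closed subgroup $L \subset K$, write $c(K, L)$ for the dimension of the cokernel of $\pi_*^\Q(L) \to \pi_*^\Q(K)$.

\begin{lemma}\label{lem:block}
For all $C$ and $j$ there is an $m_0$ with the following property.
If $S$ is a compact simple Lie group of rank above $m_0$ and $H$ is a closed subgroup with $c(S, H) \leq C$, then $\pi_i^\Q(H) \to \pi_i^\Q(S)$ is onto for $i \leq j$.
\end{lemma}

\begin{proof}
We work up to finite coverings, and take the rank large throughout.
Then $S$ is classical, with a defining complex representation of dimension $e$.
We have $\pi_{2k-1}^\Q(S) \neq 0$ for even $k$ with $2 \leq k \leq e - 2$, and also for odd $k$ in this range if $S$ is unitary.
The interval $[e - 2C - 3, e - 2]$ contains $C + 1$ integers of each parity.
So $H$ has a simple factor $H_1$ with $\pi_{2k-1}^\Q(H_1) \neq 0$ for some $k$ in this interval, and we may take $k$ odd if $S$ is unitary.

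Then $H_1$ is classical, and its defining representation has dimension $e_1 \geq k > e/2$.
By Weyl's dimension formula, the only nontrivial irreducible representations of $H_1$ of dimension below $2 e_1$ are the defining one and its dual.
So $H_1$ acts on $\mathbb{C}^e$ by one of these plus a trivial representation.
If $k$ is odd, then $H_1$ is unitary, since the only other possibility is $\SO(2k)$ and $2k > e$.

In degrees $i \leq j$, the defining representation of a classical group of large rank is injective into $\pi_i^\Q(\SU(\infty))$.
Its image is everything for unitary groups, and the part in degrees $i \equiv 3 \pmod 4$ for the others.
So the image of $\pi_i^\Q(H_1)$ contains that of $\pi_i^\Q(S)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
By Lemma~\ref{lem:structure}(a), we may replace $M$ by $K / L$, where $K$ is a product of simply connected simple groups.
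Then $\pi_{\mathrm{odd}}^\Q(M)$ is the cokernel of $\pi_*^\Q(L) \to \pi_*^\Q(K)$, so $c(K, L) \leq C$.

Let $S$ be a simple factor of $K$, and let $\bar L$ be the image of $L$ in $K / S$.
The sequences $L \cap S \to L \to \bar L$ and $S \to K \to K / S$ are short exact on rational homotopy.
The snake lemma gives
\[
c(S, L \cap S) \leq c(K, L) - \bigl( \operatorname{rank}(K / S) - \operatorname{rank} \bar L \bigr) \leq C.
\]
So if $S$ has rank above the $m_0$ of Lemma~\ref{lem:block}, then $\pi_i^\Q(S)$ lies in the image of $\pi_i^\Q(L)$ for $i \leq j$.

Let $K'$ be the product of the factors of rank at most $m_0$, let $L'$ be the image of $L$ in $K'$, and let $N = K' / L'$.
By the previous paragraph, $M \to N$ is injective on $\pi_i^\Q$ for odd $i \leq j$.
All simple factors of $K'$ and $L'$ have rank at most $m_0$.
So there is a $D > j$, depending only on $m_0$ and $j$, such that $\pi_i^\Q(N) = 0$ for $i \geq D$.
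If $M \to Z$ is $D$-connected, then the map from $M$ to the rationalization $N_\Q$ extends to $Z$ by obstruction theory.
The extension is still injective on $\pi_i^\Q$ for odd $i \leq j$.

It remains to show that every map $Z' \to N_\Q$ is null-homotopic.
In the fibration $K'_\Q \to N_\Q \to (\B L')_\Q$, both the fiber and the base are finite products of rational Eilenberg--MacLane spaces.
Since $N$ is a closed manifold, its cohomology classes of positive degree are nilpotent, and pull back to zero on $Z'$.
So the composite to the base is null-homotopic, and the map lifts to the fiber.
The lift is determined by cohomology classes of odd degree.
These square to zero, so they vanish too.
\end{proof}

\begin{thebibliography}{CLQY20}

\bibitem[Ada62]{Ada62}
J.~F. Adams. Vector fields on spheres. \emph{Ann. of Math.} 75 (1962).

\bibitem[Ada65]{Ada65}
J.~F. Adams. On the groups $J(X)$, II and III. \emph{Topology} 3 (1965).

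\bibitem[AP93]{AP93}
C.~Allday and V.~Puppe. \emph{Cohomological Methods in Transformation Groups}. Cambridge University Press, 1993.

\bibitem[Ati61]{Ati61}
M.~F. Atiyah. Thom complexes. \emph{Proc. London Math. Soc.} 11 (1961).

\bibitem[Bre73]{Bre73}
G.~E. Bredon. Fixed point sets of actions on Poincar\'e duality spaces. \emph{Topology} 12 (1973).

\bibitem[CLQY20]{CLQY20}
P.~Comon, L.-H. Lim, Y.~Qi, and K.~Ye. Topology of tensor ranks. \emph{Adv. Math.} 367 (2020). arXiv:1804.08060.

\bibitem[CS72]{CS72}
T.~Chang and T.~Skjelbred. Group actions on Poincar\'e duality spaces. \emph{Bull. Amer. Math. Soc.} 78 (1972).

\bibitem[GHL24]{GHL24}
F.~Gesmundo, Y.~I. Han, and B.~Lovitz. Linear preservers of secant varieties and other varieties of tensors. arXiv:2407.16767, 2024.

\bibitem[HH67]{HH67}
W.-C. Hsiang and W.-Y. Hsiang. Differentiable actions of compact connected classical groups I. \emph{Amer. J. Math.} 89 (1967).

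\bibitem[HRS12]{HRS12}
S.~Holtz, T.~Rohwedder, and R.~Schneider. On manifolds of tensors of fixed TT-rank. \emph{Numer. Math.} 120 (2012).

\bibitem[Hus94]{Hus94}
D.~Husemoller. \emph{Fibre Bundles}. Third edition, Springer, 1994.

\bibitem[Jac25]{Jac25}
S.~Jacobsson. A homogeneous geometry of low-rank tensors. arXiv:2512.13594, 2025.

\bibitem[KMT26]{KMT26}
F.~Kassel, Y.~Morita, and N.~Tholozan. Compact quotients of homogeneous spaces and homotopy theory of sphere bundles. arXiv:2601.05857, 2026.

\bibitem[Kra02]{Kra02}
L.~Kramer. Homogeneous spaces, Tits buildings, and isoparametric hypersurfaces. \emph{Mem. Amer. Math. Soc.} 158 (2002). arXiv:math/0109133.

\bibitem[Mon50]{Mon50}
D.~Montgomery. Simply connected homogeneous spaces. \emph{Proc. Amer. Math. Soc.} 1 (1950).

\bibitem[MV16]{MV16}
H.~Munthe-Kaas and O.~Verdier. Integrators on homogeneous spaces: isotropy choice and connections. \emph{Found. Comput. Math.} 16 (2016).

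\bibitem[Oni94]{Oni94}
A.~L. Onishchik. \emph{Topology of Transitive Transformation Groups}. Johann Ambrosius Barth, 1994.

\bibitem[UV13]{UV13}
A.~Uschmajew and B.~Vandereycken. The geometry of algorithms using hierarchical tensors. \emph{Linear Algebra Appl.} 439 (2013).

\bibitem[VAV13]{VAV13}
B.~Vandereycken, P.-A. Absil, and S.~Vandewalle. A Riemannian geometry with complete geodesics for the set of positive semidefinite matrices of fixed rank. \emph{IMA J. Numer. Anal.} 33 (2013).

\bibitem[Ven19]{Ven19}
F.~Venturelli. Prehomogeneous tensor spaces. \emph{Linear Multilinear Algebra} 67 (2019).

\end{thebibliography}

\end{document}
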